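# YOU CAN HARM ME IF I REINVEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor adopts an expert's theory, tests it, and is compensated in full if it fails. Echenique and Shmaya showed that when payoffs add up over time, a suitable test protects her from all long-run harm. We show that this protection fails when wealth compounds and relative risk aversion is a constant $\gamma>1$, and we compute the loss. Let $c_N(\gamma)$ be the best certainty-equivalent growth rate over $N$ periods under her own beliefs. Take any beliefs, and any frictionless, arbitrage-free market with finitely many outcomes per period. Against an expert who knows $N$, the best test with a given type-I error in $(0,1)$ secures the rate $c_N(2-1/\gamma)/\gamma$, up to $O(\log N/N)$. More generally, up to polynomial factors, tests in such a market can guarantee exactly the $\gamma$-th roots of attainable wealths. If her beliefs are nonatomic and no type-I error is allowed, one fixed theory can take away her entire growth rate along a sequence of horizons.

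## 1. Introduction

An expert offers an investor a theory of stock prices. She doubts it, but agrees to trade as the theory prescribes, on one condition. The theory will be tested, and if it fails she will receive the wealth that her own plan would have produced. The test must be fair to an honest expert. How much can she lose?

Echenique and Shmaya (2007) give a reassuring answer for a decision maker who adds up her payoffs over time. Some test passes true theories with probability one, and makes her expected loss vanish as she becomes patient. Their leading example is a stock trader. But the returns of a trader who reinvests are multiplied, and she maximizes the expected sum of her log returns when her utility is logarithmic.

We study an investor with constant relative risk aversion $\gamma>1$, and find how much of the protection survives. Suppose that the market is frictionless and free of arbitrage, with finitely many outcomes per period. Allow the test a fixed type-I error in $(0,1)$. Up to factors polynomial in the horizon, a test can guarantee her a contingent wealth $F$ if and only if some trading strategy delivers $F^\gamma$.

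The harm has a similarly simple form. Against an expert who knows her horizon, the best test leaves her $1/\gamma$ times the certainty-equivalent growth rate of an investor with risk aversion $2-1/\gamma$. The formula holds for arbitrary beliefs, and the market need not be complete.

To see the magnitudes, take $\gamma=2$, a complete frictionless market, and i.i.d. beliefs that give her a small edge. In the worst case, the best test lets her lose about a third of her certainty-equivalent growth rate. The likelihood-ratio test against her own beliefs lets her lose half. A test with no type-I error lets her lose all of it.

The harmful theory need not look suspicious. It is enough to include some probability that the market cannot be beaten. In that scenario the investor stays poor, and her marginal utility stays high. She therefore risks only a tiny part of her wealth, and it takes her a fixed fraction of the horizon to become fully invested. For i.i.d. beliefs with full support and an edge, we use this effect to construct a theory that is arbitrarily close to her beliefs in total variation. Along a sequence of horizons, it almost surely lowers her realized growth rate to $1/\gamma$ times the Kelly rate.

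**Earlier work.** Much of the literature on testing asks whether an ignorant expert can pass (Foster and Vohra, 1998; Sandroni, 2003). We follow Echenique and Shmaya in asking what it costs if he does. Olszewski and Pęski (2011) also study a decision maker who consults an expert, and give conditions under which contracts achieve her first-best payoff. Our results do not contradict these positive ones, because we drop the additivity of payoffs. We know of no earlier bounds on the harm from an accepted theory to an investor with power utility.

Three other lines of work are close to ours. First, Bäuerle and Grether (2017) study a Bayesian investor with $\gamma>1$ who entertains finitely many drifts, all above the interest rate. As her horizon grows, her portfolio at any fixed date converges to the one for the worst drift. This is the effect that our expert exploits. We need a bound on terminal wealth that holds for general beliefs and markets, and we need theories that defeat every test.

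Second, Soklakov (2018) and Bleuler, Lapidoth and Pfister (2019) express optimal certainty equivalents in complete markets as Rényi divergences. We use their formula in Section 4. For incomplete markets we use standard martingale duality, as in He and Pearson (1991).

Third, likelihood-ratio tests of experts appear in Echenique and Shmaya, in Al-Najjar and Weinstein (2008), and in Pomatto (2021), who compares the expert with a hypothetical Bayesian observer. Our optimal test also has this form. What is new is the benchmark, a pessimistic distortion of the investor's beliefs, and the proof that no test does asymptotically better.

## 2. Model and Notation

The model consists of the following objects.

- A finite set $Z$ of outcomes. We let $\Omega=Z^{\mathbb N}$, with its Borel sets.
- A function $\xi:Z\to\mathbb R^d$, the excess returns of $d$ stocks. Wealth is measured in units of a safe asset. We rule out arbitrage and redundant stocks: if $a\cdot\xi(z)\ge0$ for all $z$, then $a=0$. The set of solvent portfolios
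$$\bar A=\{a\in\mathbb R^d \mid 1+a\cdot\xi(z)\ge0\text{ for all }z\}$$
is then compact. Fix $B\ge2$ with $1+a\cdot\xi(z)\le B$ on $\bar A\times Z$.
- A compact convex set $A\subseteq\bar A$ of permitted portfolios, with $0\in A$. The market is *frictionless* if $A=\bar A$. It has *bounded losses* if $1+a\cdot\xi(z)\ge b$ on $A\times Z$ for some $b>0$.
- A coefficient of relative risk aversion $\gamma>1$. Throughout,
$$\beta=1-1/\gamma,\qquad \gamma'=1+\beta=2-1/\gamma.$$
- The investor's beliefs $\pi\in\Delta(\Omega)$.

We write $\omega|_n$ for the first $n$ outcomes of $\omega$, and $\mu(s)$ for the probability under $\mu$ of the finite history $s$. Functions on $Z^N$ are also regarded as functions on $\Omega$.

A *strategy* $f$ assigns a portfolio in $A$ to every finite history. Its wealth at the horizon $N$ is
$$W_N^f=\prod_{n=0}^{N-1}\bigl(1+f(z_0,\dots,z_{n-1})\cdot\xi(z_n)\bigr).$$
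Let $\mathcal W_N$ be the set of these functions. Let $\bar{\mathcal W}_N$ be the corresponding set when $A$ is replaced by $\bar A$.

The *certainty-equivalent growth rate* of a wealth $V$ received at date $N$, for risk aversion $\eta>1$, is
$$C_\eta(V)=\frac{1}{(1-\eta)N}\log \mathbb E_\pi V^{1-\eta},$$
where $0^{1-\eta}=\infty$. Let $C_1(V)=N^{-1}\mathbb E_\pi\log V$, and
$$c_N(\eta)=\max_{W\in\mathcal W_N}C_\eta(W).$$

A *theory* is a measure $\nu\in\Delta(\Omega)$. A strategy, or its wealth $W$, is *$\nu$-optimal* at horizon $N$ if it minimizes $\mathbb E_\nu W^{1-\gamma}$ over $\mathcal W_N$. A *test* assigns to each theory a Borel set $T(\nu)\subseteq\Omega$ on which the theory passes. It has *level* $\alpha$ if $\nu(T(\nu))\ge1-\alpha$ for all $\nu$. Tests of level $0$ are *type-I error free*. A test may depend on all the primitives, and may use the entire infinite realization.

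## 3. Unavoidable Harm

We first define harm, and then state the general results.

Fix $N$. Let $f$ be $\nu$-optimal and $g$ be $\pi$-optimal. The investor follows $f$ and is compensated if $\nu$ fails, so she ends up with
$$V=W_N^f\,\mathbf 1_{T(\nu)}+W_N^g\,\mathbf 1_{\Omega\setminus T(\nu)}.$$
Her *harm* is
$$h_N(T,\nu)=\sup_f\,\bigl[c_N(\gamma)-C_\gamma(V)\bigr],$$
where the supremum is over $\nu$-optimal strategies. It is the proportional fee per period that she would pay to keep her own plan.

With logarithmic utility and bounded losses, the expression in brackets would be
$$\int_{T(\nu)}\frac1N\bigl(\log W_N^g-\log W_N^f\bigr)\,d\pi .$$
This is the quantity that Echenique and Shmaya control, with time averages in place of discounted averages. In their terminology, a test is conservative if $\limsup_N h_N(T,\nu)\le0$ for every $\nu$.

Say that the portfolio limits are *slack* at $N$ if replacing $A$ by $\bar A$ does not change $c_N(\gamma')$. In a frictionless market they are always slack. Put
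$$H_N=c_N(\gamma)-\frac1\gamma\,c_N\!\left(2-\frac1\gamma\right).$$

**Theorem 1.** *Let $\alpha\in(0,1)$. There is a constant $K$, depending only on $\alpha$, $\gamma$ and $B$, such that the following hold for every $\pi\in\Delta(\Omega)$.*

1. *If the limits are slack at $N\ge2$, then there is a theory $\nu$ such that every test $T$ of level $\alpha$ has*
$$h_N(T,\nu)\ge H_N-K\frac{\log N}{N}.$$
2. *There is a test $T^*$ of level $\alpha$ such that, for all $\nu$ and all $N\ge2$,*
$$h_N(T^*,\nu)\le H_N+K\frac{\log N}{N}.$$

All proofs are in Section 5. The theory in part 1 mixes a pessimistic version of $\pi$ with a law under which prices are martingales.

**Remark.** We always have $H_N\ge0$, and $H_N$ does not depend on $\alpha$. Allowing the test to reject true theories 99% of the time gives the same asymptotic protection as allowing it to reject them 1% of the time.

**Remark.** The test $T^*$ is explicit. Let $X_N\in\mathcal W_N$ attain $c_N(\gamma')$, and define
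$$dR_N=\frac{X_N^{-\beta}}{\mathbb E_\pi X_N^{-\beta}}\,d\pi,\qquad \bar\pi=\sum_{N\ge1}w_NR_N,\qquad w_N=\frac1{N(N+1)}.\tag{1}$$
Then
$$T^*(\nu)=\{\omega\mid \nu(\omega|_n)\ge\alpha\,\bar\pi(\omega|_n)\text{ for all }n\}.$$
It rejects in finite time, and uses only the forecasts made along the realized path.

The next result describes what tests can promise, without reference to beliefs. A function $F:Z^N\to\mathbb R_+$ is *guaranteed at level $\alpha$* if some test $T$ of level $\alpha$ has the following property: $W_N^f\ge F$ on $T(\nu)$ for every $\nu$ and every $\nu$-optimal $f$. The *price* of $\Phi:Z^N\to\mathbb R_+$ is the least capital needed to deliver it:
$$P(\Phi)=\min\{x\ge0\mid \Phi\le xX\text{ for some }X\in\bar{\mathcal W}_N\}.$$

**Theorem 2.** *Suppose that the market is frictionless. Let $\alpha\in(0,1)$ and $N\ge2$.*

1. *If $P(F^\gamma)\le\alpha$, then $F$ is guaranteed at level $\alpha$.*
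2. *If $F$ is guaranteed at level $\alpha$, then $P(F^\gamma)\le KN^{\gamma+2}$, where $K$ depends only on $\alpha$, $\gamma$ and $B$.*

Echenique and Shmaya allow no type-I error, and fix the theory before taking the limit. Under these conventions the failure is complete. Let $T_0$ be the test that always accepts. Let $\bar h_N$ be the supremum of $h_N(T_0,\sigma)$ over theories $\sigma$ with full support.

**Theorem 3.** *Suppose that $\pi$ is nonatomic. There is a theory $\nu$ with full support such that every type-I error free test $T$ has*
$$\limsup_N h_N(T,\nu)\ge\limsup_N c_N(\gamma).$$
*If losses are bounded, then $\nu$ can be chosen so that every such test has*
$$\limsup_N h_N(T,\nu)=\limsup_N\bar h_N .$$

Thus, with nonatomic beliefs and bounded losses, a type-I error free test does nothing to reduce the worst-case harm from theories with full support.

## 4. Implications for an investor with i.i.d. beliefs

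In this section $\pi$ is i.i.d., with a one-period law $p$ that has full support. The investor believes that she has an edge: $\mathbb E_p\xi\ne0$. Let $a_\eta$ be the optimal one-period portfolio in $\bar A$ for risk aversion $\eta$. We assume that $A$ contains $a_1$, $a_{\gamma'}$ and $a_\gamma$.

For these three values of $\eta$, backward induction shows that holding $a_\eta$ in every period is optimal. So $c_N(\eta)=c(\eta)$ does not depend on $N$, and the limits are slack. Since $0$ is interior to $\bar A$ and $\mathbb E_p\xi\neq0$, we have $a_\eta\ne0$ and $c(\eta)>0$. The number $c(1)$ is the Kelly (1956) growth rate.

The market is *complete* if $d=|Z|-1$. In that case there is a unique $q\in\Delta(Z)$ with $\mathbb E_q\xi=0$, and it has full support. By Bleuler, Lapidoth and Pfister (2019, Theorem 1 and Proposition 2),
$$c(\eta)=D_{1/\eta}(p\|q),\qquad\text{where } D_t(p\|q)=\frac1{t-1}\log\sum_z p(z)^tq(z)^{1-t}\tag{2}$$
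and $D_1$ is relative entropy.

**Instance 1: The best test.**

**Corollary 4.** *For every $\alpha\in(0,1)$, with the infimum taken over tests of level $\alpha$,*
$$\lim_N\,\inf_T\,\sup_\nu h_N(T,\nu)=c(\gamma)-\frac{c(\gamma')}{\gamma}>0 .$$
*In a complete market the limit equals $D_{1/\gamma}(p\|q)-\gamma^{-1}D_{\gamma/(2\gamma-1)}(p\|q)$. As $p\to q$, its ratio to $c(\gamma)$ tends to*
$$\frac{\gamma-1}{2\gamma-1}.$$

**Remark.** Each $a_\eta$ is interior to $\bar A$, so the corollary covers markets with bounded losses. The harm does not rely on the possibility of ruin.

**Instance 2: Testing the theory against her own beliefs.**

Consider the likelihood-ratio test of Echenique and Shmaya with a finite threshold:
$$T^\pi(\nu)=\{\omega\mid \nu(\omega|_n)\ge\alpha\,\pi(\omega|_n)\text{ for all }n\}.$$

**Theorem 5.** *In a complete frictionless market, for every $\alpha\in(0,1)$,*
$$\lim_N\,\sup_\nu h_N(T^\pi,\nu)=\frac{\gamma-1}{\gamma}\,c(\gamma).$$

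So a very risk-averse investor with a small edge keeps almost none of her growth rate under $T^\pi$, and about half of it under $T^*$.

**Instance 3: A theory that she almost believes.**

The theory in Theorem 1 depends on the horizon, and may do its damage on paths that the investor considers unlikely. We now fix one theory for all horizons, and look at the paths she expects to see.

**Theorem 6.**

1. *For every $\varepsilon\in(0,1)$ there are a theory $\nu$ and horizons $N_k\to\infty$ with the following properties. The measures $\nu$ and $\pi$ are mutually absolutely continuous, $\sup_D|\nu(D)-\pi(D)|\le\varepsilon$, and the $\nu$-optimal wealths $W_{N_k}$ satisfy*
$$\frac1{N_k}\log W_{N_k}\to\frac{c(1)}\gamma\qquad\pi\text{-almost surely}.$$
*Her own plan almost surely grows at a rate of at least $c(1)/\gamma+\beta c(\gamma)$.*

2. *For every $\alpha\in(0,1)$, with the infimum taken over tests of level $\alpha$,*
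$$\inf_T\,\sup_\nu\,\limsup_N h_N(T,\nu)=\max\Bigl\{0,\;c(\gamma)-\frac{c(1)}\gamma\Bigr\}.$$

By her own reckoning, the theory in part 1 passes any test of level $\alpha$ with probability at least $1-\alpha-\varepsilon$. Yet it leaves her exponentially poorer at the horizons $N_k$.

**Remark.** The value in part 2 can be zero despite part 1, because her expected utility is dominated by rare paths on which a test can award compensation. For example, take $\gamma=2$ and a complete frictionless market with two outcomes. By (2), the value is positive if $q$ is uniform and $p$ is close to a point mass. It is zero if $p$ is uniform and $q$ is close to a point mass.

## 5. Proofs

### 5.1. Preliminaries

The two lemmas in this subsection are standard. We prove them in the form that we need.

#### 5.1.1. Optimal wealth

**Lemma 1.** *The set $\mathcal W_N$ is compact and convex, and contains the constant $1$. Moreover:*

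1. *For every $X\in\mathcal W_N$ there is $Y\in\mathcal W_N$ with $Y\ge X^{1/\gamma}$.*
2. *Let $\mu\in\Delta(Z^N)$ and $\eta\ge1$. An optimal $W\in\mathcal W_N$ for beliefs $\mu$ and risk aversion $\eta$ exists. It is positive and unique on the support of $\mu$, and*
$$\mathbb E_\mu[YW^{-\eta}]\le\mathbb E_\mu W^{1-\eta}\le1\qquad\text{for all }Y\in\mathcal W_N.\tag{3}$$

*The same statements hold for $\bar{\mathcal W}_N$.*

*Proof.* Compactness follows from that of $A$, and the zero portfolio gives the constant $1$. If initial wealth is split between two strategies, the combined portfolio is always a wealth-weighted average of two points of $A$. This gives convexity.

For part 1, divide every portfolio by $\gamma$, and use $1+x/\gamma\ge(1+x)^{1/\gamma}$ for $x\ge-1$.

In part 2, existence follows from semicontinuity, and uniqueness from strict concavity. Comparison with the constant $1$ gives positivity and the second inequality in (3). For the first inequality, differentiate the expected utility of $(1-t)W+tY$ at $t=0$. ∎

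We also use the principle of optimality. If $f$ is $\nu$-optimal and $\nu(s)>0$, then the continuation of $f$ after $s$ is optimal for $\nu(\cdot\mid s)$. Indeed, wealth at $s$ is positive, so a better continuation would improve on $f$.

#### 5.1.2. Martingale measures

Let $\mathcal G$ be the linear space of functions on $Z^N$ of the form $\sum_{n<N}\theta(z_0,\dots,z_{n-1})\cdot\xi(z_n)$, where $\theta$ takes arbitrary values in $\mathbb R^d$. A *martingale measure* is a $Q\in\Delta(Z^N)$ that is orthogonal to $\mathcal G$. By Stiemke's lemma, absence of arbitrage gives a strictly positive $q\in\Delta(Z)$ with $\mathbb E_q\xi=0$. Its powers are martingale measures.

**Lemma 2.**

1. *$\bar{\mathcal W}_N$ is the set of nonnegative elements of $1+\mathcal G$. In particular, $\mathbb E_QW=1$ for every $W\in\bar{\mathcal W}_N$ and every martingale measure $Q$.*
2. *Let $\mu\in\Delta(Z^N)$, and let $X\in\bar{\mathcal W}_N$ be positive on its support. If $\mathbb E_\mu[Y/X]\le1$ for all $Y\in\bar{\mathcal W}_N$, then $\mu\le XQ$ for some martingale measure $Q$.*
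3. *For every $\Phi\ge0$ there is a martingale measure $Q$ with $\mathbb E_Q\Phi=P(\Phi)$.*

*Proof.* Suppose that $x+\theta\cdot\xi(z)\ge0$ for all $z$. Then either $x>0$ and $\theta/x\in\bar A$, or, by absence of arbitrage, $x=0$ and $\theta=0$. By backward induction, a trading process with nonnegative terminal wealth has nonnegative wealth throughout, and is generated by portfolios in $\bar A$. Conversely, a strategy $f$ corresponds to $\theta=W_n^ff$. This proves part 1.

For part 2, let $y=\mu/X$ on the support of $\mu$, and $y=0$ elsewhere. The linear program
$$\max\{y\cdot W\mid W\in1+\mathcal G,\ W\ge0\}$$
has value $1$, attained at $X$. Its dual is
$$\min\{Q\cdot 1\mid Q\ge y,\ Q\perp\mathcal G\}.$$
An optimal $Q$ is a martingale measure with $\mu\le XQ$.

For part 3, the first paragraph shows that $P(\Phi)=\min\{x\mid x+u\ge\Phi\text{ for some }u\in\mathcal G\}$. The dual program maximizes $\mathbb E_Q\Phi$ over martingale measures. ∎

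### 5.2. The effect of a doubt

The next lemma is the main step. Suppose that, in some scenario $\rho$, the investor could multiply her wealth by about $L$. If she also gives some probability to a suitable martingale measure, she multiplies it by at most about $L^{1/\gamma}$.

**Lemma 3.** *There is a constant $\kappa$, depending only on $\gamma$, with the following property. Let $Q$ be a martingale measure, $\rho\in\Delta(Z^N)$, $X\in\mathcal W_N$, $L>0$ and $M\ge1$. Suppose that*
$$X\ge L\quad\rho\text{-almost surely},\qquad \rho\le MLQ.$$
*If $\varepsilon\in(0,1)$ and $W$ is optimal for $(1-\varepsilon)\rho+\varepsilon Q$, then*
$$\mathbb E_\rho W\le\frac{\kappa M}{\varepsilon}\,L^{1/\gamma}.$$

*Proof.* Let $\varphi(x)=x^{1-\gamma}-1+(\gamma-1)(x-1)$ for $x>0$. This function is strictly convex and nonnegative, and $\varphi(1)=0$. Hence $\varphi(x)\ge(x-1)\varphi(2)$ for $x\ge2$, and
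$$x\le2+\varphi(x)/\varphi(2)\qquad\text{for all }x>0.\tag{4}$$
Put $\kappa=2+2^\gamma/\varphi(2)$.

If $L^\beta\le2$, then $\mathbb E_\rho W\le ML\,\mathbb E_QW=ML\le2ML^{1/\gamma}$, and we are done.

Otherwise let $\delta=L^{-\beta}<1/2$. Consider $Y=1-\delta+\delta X\in\mathcal W_N$. Under $\rho$ we have $Y\ge\delta L=L^{1/\gamma}$, so $\mathbb E_\rho Y^{1-\gamma}\le\delta$. By convexity in $\delta\in[0,1/2]$, we also have
$$Y^{1-\gamma}\le(1-\delta)^{1-\gamma}\le1+(2^\gamma-2)\delta$$
everywhere. Since $W$ is at least as good as $Y$,
$$\varepsilon\,\mathbb E_QW^{1-\gamma}\le(1-\varepsilon)\delta+\varepsilon\bigl(1+(2^\gamma-2)\delta\bigr)\le\varepsilon+2^\gamma\delta .$$
As $\mathbb E_QW=1$, it follows that
$$\mathbb E_Q\varphi(W)=\mathbb E_QW^{1-\gamma}-1\le2^\gamma\delta/\varepsilon.$$
Now (4), $\varphi\ge0$ and $\rho\le MLQ$ give
$$\mathbb E_\rho W\le2+\frac{ML}{\varphi(2)}\cdot\frac{2^\gamma\delta}{\varepsilon}\le\frac{\kappa M}{\varepsilon}L^{1/\gamma}.$$
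The last inequality uses $L\delta=L^{1/\gamma}\ge1$. ∎

Let $J=N\log_2B+2$. At most $J$ intervals of the form $[2^j,2^{j+1})$ are needed to cover $[1/2,B^N]$.

**Lemma 4.** *Let $\mu$ and $X$ satisfy the hypotheses of Lemma 2(2), and suppose that $X\in\mathcal W_N$. There are $L>0$ and a martingale measure $Q$ such that the following hold for $E=\{L\le X<2L\}$ and $\rho=\mu(\cdot\mid E)$.*

1. *$\mu(E)\ge1/(2J)$.*
2. *If $\varepsilon\in(0,1)$ and $W$ is optimal for $(1-\varepsilon)\rho+\varepsilon Q$, then $\mathbb E_\rho W\le4\kappa JL^{1/\gamma}/\varepsilon$.*

*Proof.* Taking $Y=1$ gives $\mathbb E_\mu[1/X]\le1$, so $\mu(X\ge1/2)\ge1/2$. Since $X\le B^N$, part 1 holds for some $L=2^j$. Take $Q$ from Lemma 2(2). Then $\rho\le2J\,\mathbf 1_EXQ\le4JLQ$, and Lemma 3 applies with $M=4J$. ∎

### 5.3. Proof of Theorem 1

Write $X=X_N$ and $R=R_N$, as in (1). Let
$$m=\mathbb E_\pi X^{-\beta}=\exp\bigl(-\beta Nc_N(\gamma')\bigr).$$
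Because $\beta/(\gamma-1)=1/\gamma$, every wealth $V$ satisfies
$$c_N(\gamma)-C_\gamma(V)=H_N+\frac1{(\gamma-1)N}\log\frac{\mathbb E_\pi V^{1-\gamma}}{m}.\tag{5}$$
It is therefore enough to compare $\mathbb E_\pi V^{1-\gamma}$ with $m$, up to polynomial factors.

*The lower bound.* By slackness, $X$ is optimal for $\pi$ and $\gamma'$ in $\bar{\mathcal W}_N$. By (3),
$$\mathbb E_R[Y/X]=\frac1m\,\mathbb E_\pi[YX^{-\gamma'}]\le1\qquad\text{for all }Y\in\bar{\mathcal W}_N .$$
Apply Lemma 4 to $X$ and the marginal of $R$ on $Z^N$, obtaining $L$, $E$, $\rho$ and $Q$. Let $\varepsilon=(1-\alpha)/2$. Define $\nu$ to be $(1-\varepsilon)\rho+\varepsilon Q$ on the first $N$ outcomes. After $s\in Z^N$ let it follow $\pi(\cdot\mid s)$, or an arbitrary law if $\pi(s)=0$.

Let $T$ have level $\alpha$. Put $\psi(s)=\nu(T(\nu)\mid s)$ for $s\in Z^N$ with $\nu(s)>0$. Then $1-\alpha\le\mathbb E_\rho\psi+\varepsilon$, so $t=\mathbb E_\rho\psi$ is at least $\varepsilon$.

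For $s$ in the support of $\rho$ we have $\psi(s)=\pi(T(\nu)\mid s)$ and
$$\pi(s)=mX(s)^\beta R(s)\ge\frac{mL^\beta}{2J}\,\rho(s).$$
If $W$ is $\nu$-optimal, then
$$\begin{aligned}
\mathbb E_\pi V^{1-\gamma}
&\ge\frac{mL^\beta}{2J}\,\mathbb E_\rho[\psi W^{1-\gamma}]\\
&\ge\frac{mL^\beta}{2J}\,t^\gamma\,\bigl(\mathbb E_\rho[\psi W]\bigr)^{1-\gamma}\\
&\ge\frac{mL^\beta}{2J}\,\varepsilon^\gamma\Bigl(\frac{4\kappa JL^{1/\gamma}}{\varepsilon}\Bigr)^{1-\gamma}
=\frac{\varepsilon^{2\gamma-1}}{2(4\kappa)^{\gamma-1}J^\gamma}\,m.
\end{aligned}$$
The first inequality keeps only the event that $\nu$ passes and $\omega|_N$ is in the support of $\rho$. The second is Jensen's inequality for the probability measure $\psi\rho/t$. The third follows from $\psi\le1$ and Lemma 4. The powers of $L$ cancel because $\beta=(\gamma-1)/\gamma$. Part 1 now follows from (5).

*The upper bound.* The complement of $T^*(\nu)$ is the disjoint union of the cylinders of the minimal histories $s$ with $\nu(s)<\alpha\bar\pi(s)$. Its $\nu$-probability is therefore at most $\alpha$.

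Let $W$ be $\nu$-optimal, and let $S=\{s\in Z^N\mid \nu(s)\ge\alpha w_NR(s)>0\}$. For $\pi$-almost every $\omega\in T^*(\nu)$ we have $\omega|_N\in S$. Hence
$$\begin{aligned}
\mathbb E_\pi[\mathbf 1_{T^*(\nu)}W^{1-\gamma}]
&\le m\,\mathbb E_R\bigl[\mathbf 1_S(XW^{-\gamma})^\beta\bigr]\\
&\le m\,\bigl(\mathbb E_R[\mathbf 1_SXW^{-\gamma}]\bigr)^\beta\\
&\le m\Bigl(\frac{\mathbb E_\nu[XW^{-\gamma}]}{\alpha w_N}\Bigr)^\beta
\le m\,(\alpha w_N)^{-\beta}.
\end{aligned}$$
The four steps use, in order, the definition of $R$, Jensen's inequality, the definition of $S$, and (3).

By Lemma 1(1), $\mathbb E_\pi(W_N^g)^{1-\gamma}\le\mathbb E_\pi X^{-\beta}=m$. This shows that $H_N\ge0$, and that
$$\mathbb E_\pi V^{1-\gamma}\le m\bigl(1+(\alpha w_N)^{-\beta}\bigr).$$
Part 2 follows from (5). ∎

### 5.4. Proof of Theorem 2

Suppose that $F^\gamma\le\alpha X$ with $X\in\mathcal W_N$. Given $\nu$, let $W$ be the $\nu$-optimal wealth, which is unique on histories of positive probability. Accept $\nu$ when $\nu(\omega|_N)>0$ and $W^\gamma\ge\alpha X$. By (3) and Markov's inequality, this test has level $\alpha$. This proves part 1.

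Now suppose that a test $T$ of level $\alpha$ guarantees $F$. The point mass at $\omega$ passes at $\omega$, so $F\le B^N$. Write $P=P(F^\gamma)$. We may assume that $P\ge2$.

By Lemma 2(3), some martingale measure $Q_0$ has $\mathbb E_{Q_0}F^\gamma=P$. The event $\{F\ge1\}$ contributes at least $P/2$ to this expectation. So there is $\ell\ge1$ such that $D=\{\ell\le F<2\ell\}$ satisfies
$$(2\ell)^\gamma Q_0(D)\ge\frac P{2J}.\tag{6}$$

Let $\mu=Q_0(\cdot\mid D)$, and let $X$ maximize $\mathbb E_\mu\log X$ over $\mathcal W_N=\bar{\mathcal W}_N$. By (3) with $\eta=1$, Lemma 4 applies, and gives $L$, $\rho$ and $Q$. We have
$$\frac L{2J}\le\mathbb E_\mu X\le\frac{\mathbb E_{Q_0}X}{Q_0(D)}=\frac1{Q_0(D)}.\tag{7}$$

Let $\varepsilon=(1-\alpha)/2$. Let $\nu$ be any theory with marginal $(1-\varepsilon)\rho+\varepsilon Q$ on $Z^N$, and let $W$ be $\nu$-optimal. The guarantee gives $\nu(W\ge F)\ge1-\alpha$, and so $\rho(W\ge F)\ge\varepsilon$. Since $\rho(D)=1$,
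$$\varepsilon\ell\le\mathbb E_\rho W\le\frac{4\kappa J}{\varepsilon}L^{1/\gamma}.$$
Combining this with (6) and (7),
$$P\le2J\Bigl(\frac{8\kappa J}{\varepsilon^2}\Bigr)^\gamma L\,Q_0(D)\le4J^2\Bigl(\frac{8\kappa J}{\varepsilon^2}\Bigr)^\gamma .$$
This proves part 2. ∎

### 5.5. Proof of Theorem 3

We prove both statements with one construction. It switches to a harmful theory after each of a sequence of unlikely histories.

For the first statement, let $h^*=\limsup_Nc_N(\gamma)$ and $b=1$. Every theory $\sigma_k$ below is then a fixed i.i.d. martingale law with full support, and $f_k=0$. This strategy is $\sigma_k$-optimal by Jensen's inequality. For the second statement, let $h^*=\limsup_N\bar h_N$, which is finite, and let $b$ be the lower bound on gross returns.

Since $\pi$ is nonatomic and $\Omega$ is compact, $\max_{s\in Z^n}\pi(s)\to0$. We can therefore choose dates $n_1<N_1<n_2<N_2<\cdots$, theories $\sigma_k$ with full support, and strategies $f_k$ that are $\sigma_k$-optimal at $N_k$, such that
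$$\max_{s\in Z^{n_k}}\pi(s)\le2^{-k},\qquad N_k\ge kn_k,\qquad c_{N_k}(\gamma)-C_\gamma(U_k)\ge h^*-\frac1k,$$
where $U_k=W_{N_k}^{f_k}$. In both cases $W_{n_k}^{f_k}\ge b^{n_k}$. Choose $s_k\in Z^{n_k}$ with
$$\mathbb E_\pi\bigl[\mathbf 1_{\{\omega|_{n_k}=s_k\}}U_k^{1-\gamma}\bigr]\ge|Z|^{-n_k}\,\mathbb E_\pi U_k^{1-\gamma}.\tag{8}$$

Let $\pi'$ be the average of $\pi$ and the uniform i.i.d. law. We define $\nu$ by its one-period forecasts. At a history that extends $s_k$ and has length in $[n_k,N_k)$, it uses the forecast of $\sigma_k$. At every other history it uses the forecast of $\pi'$. Then $\nu$ has full support.

We claim that $\pi\ll\nu$. Let $\Omega_k$ be the closed set of realizations that extend no $s_j$ with $j>k$. Along these realizations, the forecasts of $\nu$ and $\pi'$ agree from date $N_k$ on. So for each $s\in Z^{N_k}$, the restrictions of $\nu$ and $\pi'$ to $\Omega_k\cap\{\omega|_{N_k}=s\}$ are proportional, with ratio $\nu(s)/\pi'(s)>0$. A $\nu$-null set therefore meets $\Omega_k$ in a $\pi$-null set. Since $\pi(\Omega_k)\ge1-2^{-k}$, the claim follows.

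Consequently every type-I error free test has $\pi(T(\nu))=1$, and
$$h_N(T,\nu)=h_N(T_0,\nu)\le\bar h_N .$$

Let $W$ be $\nu$-optimal at $N_k$. Conditional on $s_k$, the theories $\nu$ and $\sigma_k$ agree up to date $N_k$. By the principle of optimality and uniqueness, $W$ and $U_k$ grow by the same factor after $s_k$. Hence $W\le(B/b)^{n_k}U_k$ on the extensions of $s_k$. By (8),
$$C_\gamma(W)\le C_\gamma(U_k)+\frac{n_k}{N_k}\Bigl(\log\frac Bb+\frac{\log|Z|}{\gamma-1}\Bigr).$$
Since $n_k/N_k\to0$, we get $\limsup_Nh_N(T,\nu)\ge h^*$. ∎

### 5.6. Proofs from Section 4

*Proof of Corollary 4.* Theorem 1 gives the limit. Since $a_{\gamma'}\ne0$, the function $x=a_{\gamma'}\cdot\xi$ is not identically zero. So the inequality $1+x/\gamma\ge(1+x)^{1/\gamma}$ is strict with positive probability. Using the portfolio $a_{\gamma'}/\gamma$, we obtain
$$e^{(1-\gamma)c(\gamma)}\le\mathbb E_p(1+x/\gamma)^{1-\gamma}<\mathbb E_p(1+x)^{-\beta}=e^{(1-\gamma)c(\gamma')/\gamma}.$$
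This proves that the limit is positive. The remaining statements follow from (2) and the Taylor expansion
$$D_t(p\|q)=\Bigl(\frac t2+o(1)\Bigr)\sum_z\frac{(p(z)-q(z))^2}{q(z)}\qquad\text{as }p\to q.\qquad∎$$

*Proof of Theorem 5.* Let $G=W_N^g$ and $v=\mathbb E_\pi G^{1-\gamma}=e^{(1-\gamma)Nc(\gamma)}\le1$. It suffices to show that the supremum of $\mathbb E_\pi V^{1-\gamma}$ lies within constant factors of $v^{1/\gamma}$ for large $N$.

Let $W$ be $\nu$-optimal. We have $W^{1-\gamma}=(GW^{-\gamma})^\beta(G^{1-\gamma})^{1/\gamma}$. By Hölder's inequality, the definition of $T^\pi$, and (3),
$$\mathbb E_\pi[\mathbf 1_{T^\pi(\nu)}W^{1-\gamma}]\le\bigl(\alpha^{-1}\mathbb E_\nu[GW^{-\gamma}]\bigr)^\beta v^{1/\gamma}\le\alpha^{-\beta}v^{1/\gamma}.$$
Thus $\mathbb E_\pi V^{1-\gamma}\le(1+\alpha^{-\beta})v^{1/\gamma}$.

For the converse, let $Q$ be i.i.d. with one-period law $q$. Let $r\in\Delta(Z)$ be proportional to $p^{1/\gamma}q^\beta$. Since $p\ne q$, we have $r\ne q$. By the law of large numbers, there are sets $S_N\subseteq Z^N$ with $Q(S_N)\to1$ and $r^{\otimes N}(S_N)\to0$. The theory
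$$\nu=\alpha\pi+(1-\alpha)Q(\cdot\mid S_N)$$
passes $T^\pi$ at every realization.

In a complete frictionless market, $\mathcal W_N=\{W\ge0\mid \mathbb E_QW=1\}$. The first-order conditions give the $\nu$-optimal wealth
$$W=\frac{(\nu/Q)^{1/\gamma}}{\mathbb E_Q[(\nu/Q)^{1/\gamma}]},$$
where the ratios are taken on $Z^N$. The denominator is at least $(1-\alpha)^{1/\gamma}Q(S_N)$. So for large $N$ we have $W\le K(\pi/Q)^{1/\gamma}$ outside $S_N$, with $K$ independent of $N$. By (2),
$$\mathbb E_\pi W^{1-\gamma}\ge K^{1-\gamma}\sum_{s\notin S_N}\pi(s)^{1/\gamma}Q(s)^\beta=K^{1-\gamma}\,v^{1/\gamma}\bigl(1-r^{\otimes N}(S_N)\bigr).\qquad∎$$

*Proof of Theorem 6.* Write $x_\eta=1+a_\eta\cdot\xi$, and let $Y_N=\prod_{n<N}x_1(z_n)$ be the Kelly wealth. Since $a_1$ is interior to $\bar A$, we have $\mathbb E_p[\xi/x_1]=0$, and hence $\mathbb E_p[1/x_1]=1$. So $Q_N=\pi/Y_N$ is a martingale measure on $Z^N$ with full support.

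*Part 1.* Let $\varepsilon_k=\varepsilon2^{-k-1}$ for $k\ge1$. Divide time into consecutive blocks of lengths $m_k$, ending at dates $N_k$, with $N_0=0$. Let
$$E_k=\{s\in Z^{m_k}\mid\ |\log Y_{m_k}(s)-m_kc(1)|\le m_k^{2/3}\}.$$
By Chebyshev's inequality, we can choose $m_k\ge\max\{k^2,kN_{k-1}\}$ so that $\pi(E_k)\ge1-\varepsilon_k$. On $Z^{m_k}$ define
$$\rho_k=\pi(\cdot\mid E_k),\qquad \nu_k=(1-\varepsilon_k)\rho_k+\varepsilon_kQ_{m_k}.$$
Let $\nu$ make the blocks independent, with laws $\nu_k$.

Each $\nu_k$ has full support, and is within $2\varepsilon_k$ of the block's law under $\pi$ in total variation. Thus $\nu$ is within $\varepsilon$ of $\pi$. Kakutani's (1948) theorem says that two product measures are equivalent if their factors are equivalent and have summable squared Hellinger distances. Summable total variation distances imply this, so $\nu$ and $\pi$ are equivalent.

Let $U_k$ be the $\nu_k$-optimal wealth, as a function of the outcomes in block $k$. By the principle of optimality, $W_{N_k}\le B^{N_{k-1}}U_k$. Apply Lemma 3 to $\rho_k$, $Q_{m_k}$ and $Y_{m_k}$, with
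$$L_k=\exp\bigl(m_kc(1)-m_k^{2/3}\bigr),\qquad M_k=2\exp\bigl(2m_k^{2/3}\bigr).$$
Its hypotheses hold because $Y_{m_k}\ge L_k$ on $E_k$ and $\rho_k\le2\cdot\mathbf 1_{E_k}Y_{m_k}Q_{m_k}\le M_kL_kQ_{m_k}$. Markov's inequality under $\rho_k$ then gives
$$\pi\bigl(U_k>\kappa M_kL_k^{1/\gamma}/\varepsilon_k^2\bigr)\le2\varepsilon_k .$$
The quantities $N_{k-1}$, $\log M_k$ and $\log(1/\varepsilon_k)$ are all $o(N_k)$. By the Borel–Cantelli lemma,
$$\limsup_k\frac1{N_k}\log W_{N_k}\le\frac{c(1)}\gamma\qquad\pi\text{-almost surely}.$$

In the other direction, (3) gives $\nu(W_{N_k}^\gamma<Y_{N_k}/k^2)\le k^{-2}$. So $W_{N_k}^\gamma\ge Y_{N_k}/k^2$ for all large $k$, almost surely under $\nu$ and hence under $\pi$. The law of large numbers for $\log Y_N$ gives the matching lower bound.

Her own plan grows almost surely at the rate $\Gamma=\mathbb E_p\log x_\gamma$. By Jensen's inequality and the one-period case of (3),
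$$c(1)-\gamma\Gamma\le\log\mathbb E_p[x_1x_\gamma^{-\gamma}]\le(1-\gamma)c(\gamma).$$
Thus $\Gamma\ge c(1)/\gamma+\beta c(\gamma)$.

*Part 2.* Let $T$ have level $\alpha$. The theory $\pi$ gives harm $0$. Next take $\nu$ from part 1, with $\varepsilon<1-\alpha$, so that $\pi(T(\nu))>0$. For each $\delta>0$, the event
$$T(\nu)\cap\{W_{N_k}\le e^{N_k(c(1)/\gamma+\delta)}\}$$
has $\pi$-probability tending to $\pi(T(\nu))$. Hence $\limsup_Nh_N(T,\nu)\ge c(\gamma)-c(1)/\gamma$.

It remains to construct a test that attains the bound. Given any $\nu$, let $S$ be a $\pi$-null Borel set that carries the part of $\nu$ singular to $\pi$. Apply Egorov's theorem to the absolutely continuous part. This gives a Borel set $D$, with $\nu(D\cup S)\ge1-\alpha/2$, on which $N^{-1}\log Y_N\to c(1)$ uniformly. Let $W_N$ be the $\nu$-optimal wealth at horizon $N$, and define
$$T(\nu)=(D\cup S)\cap\bigl\{\omega\mid \nu(\omega|_N)>0\text{ and }W_N^\gamma\ge\tfrac\alpha2w_NY_N\text{ for all }N\ge1\bigr\}.$$
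By (3), Markov's inequality and $\sum_Nw_N=1$, this test has level $\alpha$. On $T(\nu)\setminus S$ we have $W_N\ge e^{N(c(1)/\gamma-o(1))}$, uniformly in $\omega$. Therefore
$$\mathbb E_\pi V^{1-\gamma}\le e^{(1-\gamma)N(c(1)/\gamma-o(1))}+e^{(1-\gamma)Nc(\gamma)},$$
and $\limsup_Nh_N(T,\nu)\le\max\{0,\,c(\gamma)-c(1)/\gamma\}$. ∎

## 6. Concluding remarks

Our lower bounds concern an investor who adopts the theory and follows a plan that is optimal for it, as in Echenique and Shmaya. If she may depart from that plan, she has a simple remedy, familiar from universal portfolios (Cover, 1991). She can give half of her initial wealth to each plan and never rebalance between them. This costs at most $(\log 2)/N$ under either belief. So under the assumptions of Corollary 4, keeping half of her money away from the expert removes a harm that no test of level $\alpha<1$ can remove, even with full compensation.

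The upper bound in Theorem 1 holds under any convex portfolio limits of the kind in Section 2, but the lower bound uses slackness. We do not know the exact harm when the limits bind.
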